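# An Approximation Scheme with Speed and Berth Augmentation for the Fleet Speed Optimization Problem

Claude

*Autonomous unpublished manuscript*

Ships that call at the same ports compete for berths, so their speeds cannot be optimized one ship at a time. We consider any number of ships on fixed routes, with a hard time window at every call and $b_p$ identical berths at port $p$. Window endpoints and service times are integers, service times lie between 1 and $H$, every leg takes at least one time unit, and at most $q$ windows of one ship at one port overlap. For every feasible instance, a randomized algorithm meets all windows exactly, exceeds the speed limits by a factor of at most $1+\varepsilon$, and uses at most $(1+\varepsilon)b_p+O(q+H^3/\varepsilon^3)$ berths. When fuel cost grows like a fixed power of speed, the cost is within $1+O(\varepsilon)$ of the optimum. The expected running time is polynomial in the input length, $H$ and $1/\varepsilon$. Without the speed margin, finding a schedule is NP-hard even with any constant multiple of the berths.

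**Keywords:** maritime transportation; speed optimization; berth allocation; time windows; approximation algorithms

## 1. INTRODUCTION

Sailing more slowly is one of the most direct ways for a ship to cut its fuel bill and its emissions. The speed optimization problem (SOP) [4] asks for the cheapest speeds along a fixed sequence of port calls with time windows. Hvattum et al. [8] proved that the recursive algorithm of [14] solves it in quadratic time, and algorithms for leg-dependent costs are given in [7, 18]. These results assume that a berth is free whenever the ship chooses to arrive. In practice, berthing policies limit the attainable savings [1]. This has motivated models that choose speeds and berthing times for many ships and ports together [17]. They have been solved by exact methods [11] and by heuristics [12], but we know of no approximation guarantee for them.

In the fleet speed optimization problem, every ship $j$ has a fixed sequence of calls, and there are $n$ calls in all. Call $i$ of ship $j$ takes place at port $p_{ji}$. Its service starts at a time $t_{ji}$ in the window $[\underline t_{ji},\bar t_{ji}]$ and occupies one berth for $h_{ji}$ time units. The following leg has length $d_{ji}$ and is sailed at speed $v_{ji}\le\bar v_j$. The cost per distance unit is a non-negative, non-decreasing function $c_{ji}$ that can be evaluated in polynomial time. As in [8], waiting is modeled by letting this function be constant at low speeds. The model is:

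$$\text{minimize } z=\sum_{j,i} d_{ji}\,c_{ji}(v_{ji}) \tag{1}$$

subject to

$$t_{j,i+1}-t_{ji}-h_{ji}-d_{ji}/v_{ji}=0 \quad\text{for every leg} \tag{2}$$

$$\underline t_{ji}\le t_{ji}\le \bar t_{ji}\quad\text{for every call} \tag{3}$$

$$0<v_{ji}\le \bar v_j\quad\text{for every leg} \tag{4}$$

$$\big|\{(j,i): p_{ji}=p,\ t_{ji}\le\tau<t_{ji}+h_{ji}\}\big|\le b_p\quad\text{for every port } p \text{ and time } \tau. \tag{5}$$

We make two assumptions.

- **(A1)** Window endpoints and service times are integers, $1\le h_{ji}\le H$, and $d_{ji}/\bar v_j\ge1$.
- **(A2)** No instant lies in more than $q$ of the windows that one ship has at one port.

A liner that repeats its rotation any number of times has $q=1$ if its successive windows at each port are disjoint.

Let $z^*$ be the optimal value of a feasible instance, and let $0<\varepsilon\le1$. We show that Algorithm 1 finds a schedule that satisfies (2) and (3), and for which

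$$v_{ji}\le(1+\varepsilon)\bar v_j\quad\text{for every leg}, \tag{6}$$

$$\sum_{j,i} d_{ji}\,c_{ji}\!\left(\frac{v_{ji}}{1+\varepsilon}\right)\le(1+\varepsilon)z^*, \tag{7}$$

$$\text{port } p \text{ uses at most } (1+\varepsilon)b_p+C\,(q+H^3/\varepsilon^3)\text{ berths}, \tag{8}$$

where $C$ is an absolute constant. If $c_{ji}(\lambda v)\le\lambda^\alpha c_{ji}(v)$ for all $\lambda\ge1$, then (7) bounds the fuel actually consumed by $(1+\varepsilon)^{\alpha+1}z^*$. A cost proportional to the square of the speed has $\alpha=2$.

None of these bounds depends on the number of ships, ports or calls, or on the widths of the windows. The constant $C$ and the degree of the running time are very large, so the result is a theoretical one.

**Algorithm 1** *ScheduleFleet*$(\varepsilon)$

1. Solve a time-indexed linear relaxation of (1)–(5).
2. Draw $2^r$ timetables for every ship from its solution.
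3. **for** $\ell\leftarrow r$ down to $1$ **do** group the $2^\ell$ timetables of each ship into pairs, and let *Halve*$(M_\ell)$ replace every pair by one timetable.
4. Round the start times up to the time grid.

The grid and the parameters $r$ and $M_\ell$ are specified in Section 4.

Independent randomized rounding [15] of the same relaxation gives (8) only with an additive term that grows with $n$. The closest result without such a term is the packet routing theorem of Leighton, Maggs and Rao [9], of which a simpler proof appears in [16]. There, all packets share one window, and random delays are refined on ever shorter time scales with the Lovász local lemma. We use the same succession of scales. Here, however, windows of very different widths occur at one port and along one route. Delaying all the calls that have wide windows would move them into periods reserved for calls with narrow windows, and this loss would recur from scale to scale. We therefore move calls only near places where an overload is likely, and prove that such places are sparse at every scale.

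Rounding by repeated halving comes from discrepancy theory [10]. The hierarchy of rare bad events follows an idea of Gács [5], and our counting of disjoint witnesses is in the spirit of [2, 13].

Section 2 gives an example. Section 3 describes and analyzes *Halve*, and Section 4 proves (6)–(8). Section 5 shows that neither the speed margin nor the extra berths can be dispensed with.

## 2. EXAMPLE

Three ships A, B and C call at five ports, as shown in Table 1. Every port has one berth and every service takes one time unit. A ship that starts service when a window opens, and then sails at full speed, reaches its next call exactly when that window opens.

TABLE 1. Start times that are feasible with a speed margin of 5%.

| Port | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Window | [0, 1] | [11, 12] | [22, 23] | [33, 34] | [44, 45] |
| A | 0 | | 22 | 33 | |
| B | 1 | 12 | | 34 | 45 |
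| C | | 11 | 23 | | 44 |

At each port one ship must be early and the other late. Within the speed limit, a late ship stays late. If A is late at port 1, then C must be early at ports 3 and 2, so B is late at port 2 and collides with A at port 4. If B is late at port 1, then A must be early at port 4 and C at port 5, so they collide at port 3. The instance is therefore infeasible.

The relaxation is feasible, since each ship can be half early and half late throughout. A small speed margin lets a ship pass from one of these two timetables to the other. In Table 1, ship C does so by sailing its last leg in 20 time units instead of 21.

In general, the two timetables can be far apart at some calls and close at others, and a passage between them may remain incomplete. The calls left in between use berths at times for which the relaxation reserved nothing. Most of the analysis is concerned with these calls.

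## 3. ANALYSIS OF THE HALVING STEP

A *timetable* for a route is a real vector $t$ with $t_{i+1}-t_i\ge h_i$. The difference $t_{i+1}-t_i$ is the *span* of leg $i$. Call $i$ *covers* the integer $\tau$ if $t_i\le\tau<t_i+h_i$. The *load* of a collection of vectors at port $p$ is the largest number of their calls at $p$ that cover one integer.

The input of *Halve*$(N)$ is a set of *pairs*, with $n$ calls in all. Pair $j$ consists of two rational timetables $t^{j,+}$ and $t^{j,-}$ for the same route. The *range* of its call $i$ is the closed interval between $t_i^{j,+}$ and $t_i^{j,-}$. Every leg of every timetable has a non-negative weight, and the total weight is $W$. We assume the following, for positive integers $D_p$ and a sufficiently large absolute constant $C_0$.

- **(H1)** Service times lie in $\{1,\dots,H\}$, and the load of all timetables at port $p$ is at most $D_pN$.
- **(H2)** No instant lies in more than $q$ of the ranges that one pair has at one port.
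- **(H3)** $N$ is an integer with $N\ge C_0(q+H^{3/2})$.

The output is one vector $s^j$ for each pair. Each leg of $s^j$ is assigned a *parent*, which is the same leg of $t^{j,+}$ or of $t^{j,-}$. We require that:

- **(O1)** every start time lies in its range;
- **(O2)** the load at port $p$ is at most $D_p(N/2+2N^{2/3})$;
- **(O3)** every span is at least $1-2/N$ times the span of its parent;
- **(O4)** the parents have total weight at most $(1/2+1/N)W$.

Each call has two *occurrences*, one in each timetable of its pair. An occurrence covers consecutive integers. By interval coloring, the occurrences at port $p$ can be split into $D_pN$ classes of load at most one. We combine these classes, $N$ at a time, into $D_p$ *quays*, each of load at most $N$.

Define
$$N_k=N^{14^k},\qquad L_k=N_k^5,\qquad F_0=1,\qquad F_{k+1}=L_kF_k,$$
so that $F_{k+1}\le N_k^6$. For an integer $I$, the *$k$-frame* $I$ is the interval $((I-1)F_k,IF_k]$. A *$k$-cell* $y=(a,I)$ consists of a quay and a $k$-frame. When two levels are involved, $I$ denotes a $k$-frame and $J$ a $(k+1)$-frame.

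Every cell $y$ has a set $V(y)$ of pairs, and two $k$-cells *meet* if their sets intersect. For a 0-cell, $V(a,I)$ consists of the pairs with an occurrence in quay $a$ that covers $I$. For a $(k+1)$-cell $x=(a,J)$, let $\Gamma(x)$ be the set of $k$-cells in frame $J$ that meet some $k$-cell of quay $a$ in frame $J-1$, $J$ or $J+1$. Put
$$V(x)=\bigcup_{y\in\Gamma(x)}V(y).$$

**Proposition 1.** *The following hold for every $k$.*

*(a) Every $k$-cell has $|V(y)|\le N_k$. In any one $k$-frame, a pair belongs to $V(y)$ for at most $N_k$ cells $y$. Every $(k+1)$-cell has $|\Gamma(x)|\le N_k^{13}$.*

*(b) If frame $I$ lies in frame $J$, then $V(a,I)\subseteq V(a,J)$. If an occurrence of pair $j$ in quay $a$ starts in the $k$-frame $I$, then $j\in V(a,I)$.*

**Proof.** Part (a) holds for 0-cells, because a quay has load at most $N$ and a timetable covers each integer at most once. If it holds for $k$-cells, then
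$$|\Gamma(x)|\le 3L_k\cdot N_k\cdot L_kN_k=3N_k^{12},$$
and so $|V(x)|\le3N_k^{13}\le N_{k+1}$. A given pair belongs to at most $L_kN_k$ of the $k$-cells in frame $J$. Each of these meets at most $3L_kN_k^2$ cells in the frames $J-1,J,J+1$. Hence the pair belongs to $V(a,J)$ for at most $3N_k^{13}$ quays $a$.

A cell with $V(y)\neq\emptyset$ meets itself, which gives the first claim of (b). The second is clear for $k=0$ and follows from the first by induction. ∎

Let $K\geq0$ be the least integer with $N_K\ge n$. At most $2nH$ of the 0-cells have $V(y)\ne\emptyset$, and this number at most triples from one level to the next. It is therefore at most $2N_K^3$ at every level $k\le K$.

The algorithm descends from level $K$ to level 0. At level $k$, pair $j$ has a current vector $s^j$ and a *sign function* $\sigma_k^j:\mathbb R\to\{+,-\}$, which indicates the timetable that the pair tries to follow at each time. This function is right-continuous and has at most one jump in each $k$-frame. The pair *switches* in a frame that contains a jump.

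The *target* of call $i$ is $t_i^{j,\sigma}$, where $\sigma=\sigma_k^j(s_i^j)$. A call that starts at its target is *regular*, and it is assigned to the quay of that occurrence. Any other call is *stray*, and it keeps the quay that it had before.

The step from level $k+1$ to level $k$ uses a set $Y$ of $k$-cells, to be chosen below. Write $F=F_{k+1}$. Pair $j$ is *marked at $J$* if $j\in V(y)$ for some $y\in Y$ in frame $J$ or $J+1$. For each $j$ and $J$ there are two random variables:

- a *gate* $\gamma_{jJ}$, uniform among the midpoints of the $L_k$ $k$-frames in frame $J$;
- a uniform sign $\xi_{jJ}$.

All these variables are independent. For $\gamma_{jJ}\le\tau<\gamma_{j,J+1}$, set

$$\sigma_k^j(\tau)=\begin{cases}\xi_{jJ}&\text{if } j \text{ is marked at } J,\\ \sigma_{k+1}^j(JF)&\text{otherwise.}\end{cases} \tag{9}$$

Let $w^j(\tau)$ be the distance from $\tau$ to the nearest gate of $j$, divided by $N_k$. Every call then moves toward its new target by at most this amount:

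$$s_i^j\leftarrow\operatorname{median}\big\{s_i^j-w^j(s_i^j),\ t_i^{j,\sigma},\ s_i^j+w^j(s_i^j)\big\},\qquad\sigma=\sigma_k^j(s_i^j). \tag{10}$$

No call crosses a gate, so the move does not change its target. A call either reaches its target and is regular, or moves by exactly $w^j(s_i^j)$ and is stray.

**Proposition 2.** *Suppose that $s^j$ is initially one of the two timetables of its pair. After any number of steps, every start time lies in its range, and every span is at least $1-2/N$ times the smaller of the two original spans of that leg. In particular, consecutive start times differ by at least $1/2$.*

**Proof.** A call only moves toward an end of its range, which proves the first claim. Consider a leg of span $\Delta$ before the step to level $k$.

If a gate lies in $(s_i^j,s_{i+1}^j]$, then $w^j(s_i^j)+w^j(s_{i+1}^j)\le\Delta/N_k$, and the new span is at least $(1-1/N_k)\Delta$.

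Otherwise both calls use the same sign $\sigma$. The function $w^j$ has Lipschitz constant $1/N_k$. Thus, from call $i$ to call $i+1$, each of the three terms in (10) increases by at least
$$\min\{(1-1/N_k)\Delta,\ t_{i+1}^{j,\sigma}-t_i^{j,\sigma}\},$$
and so does their median.

The result follows because $\prod_k(1-1/N_k)\ge1-2/N$. ∎

We next define, for every cell $y$, a set $B(y)\subseteq\{+,-\}^{V(y)}$ of *bad* sign vectors. Let $\mu(y)$ be the proportion of vectors that are bad. For a 0-cell $(a,I)$, a vector $\sigma$ is bad if more than $N/2+N^{2/3}$ of the timetables $t^{j,\sigma_j}$ have an occurrence in quay $a$ that covers $I$.

Suppose that $B(y)$ is defined for all $k$-cells, and let $y=(a,I)$ lie in frame $J$. A *pattern* $\pi=(Z,X)$ for $y$ consists of:

- a set $Z$ of at most 81 $k$-cells that meet $y$ and lie in the frames $J-1,J,J+1$;
- a set $X\subseteq V(y)$ of at most 14 pairs.

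By Proposition 1, there are at most $(3N_k^7+1)^{81}(N_k+1)^{14}\le N_k^{700}$ patterns.

For $\sigma\in\{+,-\}^{V(y)}$, consider (9) with $Y=Z$ and $\sigma_{k+1}^j(JF)=\sigma_j$, where the pairs of $V(y)$ that switch in frame $J$ are exactly those in $X$. These data determine the distribution of the vector $(\sigma_k^j(IF_k))_{j\in V(y)}$. Let $\rho(y,\pi,\sigma)$ be the probability that this vector is bad. It has two properties.

- **(R1)** The average of $\rho(y,\pi,\sigma)$ over all $\sigma$ equals $\mu(y)$. Indeed, once the gates are fixed, coordinate $j$ is either $\pm\sigma_j$ or a new uniform sign.
- **(R2)** If $j\in V(y')$ for some $y'\in Z$ in frame $J$, then $\rho(y,\pi,\sigma)$ does not depend on $\sigma_j$. Indeed, $j$ is then marked at both $J-1$ and $J$.

Fix estimates $\hat\rho$ such that, for all arguments,
$$|\hat\rho(y,\pi,\sigma)-\rho(y,\pi,\sigma)|\le N_k^{-14}. \tag{11}$$
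Exact values would do for the existence proof. Estimates are needed only for the running time, and we assume (11) until Proposition 8. The triple $(y,\pi,\sigma)$ is *risky* if $\hat\rho(y,\pi,\sigma)>2N_k^{-14}$.

For a $(k+1)$-cell $x$, a vector $\sigma\in\{+,-\}^{V(x)}$ is bad if there are cells $y_1,\dots,y_{28}\in\Gamma(x)$ with patterns $\pi_u=(Z_u,X_u)$ such that, for every $u$:

- the triple $(y_u,\pi_u,\sigma|_{V(y_u)})$ is risky;
- $Z_u$ contains each of $y_1,\dots,y_{u-1}$ that meets $y_u$.

**Proposition 3.** *Every $k$-cell satisfies $\mu(y)\le N_k^{-1500}$.*

**Proof.** Let $\sigma$ be uniform. For a 0-cell, the count in the definition is a sum of at most $N$ independent binary variables with mean at most $N/2$. Hoeffding's inequality gives $\mu(y)\le\exp(-2N^{1/3})\le N^{-1500}$.

Now consider a $(k+1)$-cell $x$, and fix cells $y_u$ and patterns $\pi_u$ that satisfy the second condition above. If the $u$th triple is risky, its value of $\rho$ exceeds $N_k^{-14}$. By (R1), induction and Markov's inequality, the latter event has probability at most $N_k^{-1486}$. By (R2), it depends only on the signs in $V(y_u)\setminus\bigcup_{u'<u}V(y_{u'})$. These 28 events are therefore independent. There are at most $N_k^{713}$ choices for each $(y_u,\pi_u)$, so
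$$\mu(x)\le N_k^{-28\cdot773}\le N_k^{-21000}=N_{k+1}^{-1500}.\qquad∎$$

The state at level $k$ is *good* if every $k$-cell $y=(a,I)$ satisfies the following conditions.

- **(G1)** The vector $(\sigma_k^j(IF_k))_{j\in V(y)}$ is not bad.
- **(G2)** At most 14 pairs of $V(y)$ switch in frame $I$.
- **(G3)** At most 14 pairs have a stray call of quay $a$ that starts in frame $I$.

Given the state at level $k+1$ and a set $Y$, the *current triple* of a $k$-cell $y$ in frame $J$ is obtained as follows. The set $Z$ consists of the cells of $Y$ that meet $y$ and lie in the frames $J-1,J,J+1$. The set $X$ consists of the pairs of $V(y)$ that switch in frame $J$. Finally, $\sigma_j=\sigma_{k+1}^j(JF)$.

**Algorithm 2** One trial of *Halve*$(N)$

1. For every pair $j$, let $\sigma_K^j$ be an independent uniform constant sign, and set $s^j\leftarrow t^{j,\sigma_K^j}$.
2. **if** the state is not good **then** abandon the trial.
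3. **for** $k\leftarrow K-1$ down to $0$ **do**
   - $Y\leftarrow\emptyset$;
   - **while** some $k$-cell has a risky current triple **do** add that cell to $Y$;
   - choose gates and signs as in Proposition 5, and apply (9) and (10).

**Proposition 4.** *Suppose that the state at level $k+1$ is good. Then the while loop only encounters valid patterns, adds no cell twice, and maintains $|Y\cap\Gamma(x)|\le27$ for every $(k+1)$-cell $x$.*

**Proof.** Consider a cell $y=(a,I)$ in frame $J$. Its set $Z$ is contained in $\Gamma(a,J-1)\cup\Gamma(a,J)\cup\Gamma(a,J+1)$, so $|Z|\le81$ as long as the stated bound holds. Also, $|X|\le14$ by (G2) and Proposition 1(b).

If $y\in Y$, or if $V(y)=\emptyset$, then $\rho=\mu(y)$ by (R1) and (R2). The triple is then not risky, by Proposition 3 and (11).

Suppose that an addition makes $|Y\cap\Gamma(x)|=28$ for the first time. Take these 28 cells in their order of insertion, each with the pattern that it had when inserted. They show that the sign vector of $x$ is bad, contrary to (G1). ∎

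We use the following form of the theorem of Moser and Tardos [13]. Suppose that finitely many events are determined by independent variables. Each event has probability at most $\delta$ and shares variables with at most $D$ events, itself included, where $D\geq2$ and $e\delta D\le1$. Then repeatedly resampling the variables of an event that occurs leads to an outcome in which none occurs. The expected number of resamplings is at most the number of events.

**Proposition 5.** *Suppose that the state at level $k+1$ is good, and let $Y$ be the result of the while loop. Then resampling finds gates and signs for which the state at level $k$ is good.*

**Proof.** Fix a $k$-cell $y=(a,I)$ in frame $J$. We describe three events whose absence implies (G1)–(G3) for $y$.

The first event is that (G1) fails. Since the current triple of $y$ is not risky, this has probability at most $3N_k^{-14}$.

The second event is that at least 14 pairs of $V(y)$ have a gate in frame $I$. Its probability is at most $(N_k/L_k)^{14}\le N_k^{-14}$. The new sign functions jump only at gates, so its absence implies (G2).

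For the third event, we first identify the pairs that could violate (G3). Let $P(a,J)$ be the set of pairs $j$ that, before the step, have a call of quay $a$ starting in a frame $J'$ with $|J'-J|\le1$, such that one of the following holds:

1. the call is stray;
2. $j\in V(a,J')$ and $j$ switches in frame $J'$;
3. $j\in V(y')$ for some $y'\in Y\cap\Gamma(a,J'')$ with $|J''-J|\le2$.

This set does not depend on the new gates and signs. By (G2), (G3) and Proposition 4,
$$|P(a,J)|\le42+42+5\cdot27N_k\le N_k^2.$$

Suppose that after the step, pair $j$ has a stray call of quay $a$ starting in frame $I$. Calls move by less than $F$. Before the step, this call therefore had quay $a$ and started at a time $s$ in a frame $J'$ with $|J'-J|\le1$. If it was stray, case 1 applies.

If it was regular, then $\sigma_k^j(s)\ne\sigma_{k+1}^j(s)$, since it would otherwise have remained regular. By (9), either $j$ switches in frame $J'$, or $j$ is marked at $J'-1$ or $J'$. Moreover, Proposition 1(b) gives $j\in V(a,I')\subseteq V(a,J')$, where $I'$ is the $k$-frame containing $s$. A switch thus gives case 2. A mark comes from a cell $y'\in Y$ that meets $(a,I')$ and lies in a frame $J''$ with $|J''-J'|\le1$, which gives case 3. In every case, $j\in P(a,J)$.

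We now show that the gates of $j$ must also lie in special positions. The range of the call intersects frame $I$, and there are two possibilities.

- The range lies inside frame $I$. Since the call did not reach its target, $w^j(s)<F_k$. Thus $j$ has a gate within distance $N_kF_k$ of frame $I$. At most $3N_k$ midpoints are this close.
- The range contains an endpoint of frame $I$. By (H2), pair $j$ has at most $2q$ such calls at this port. One of the points $s\pm(s-\gamma)/N_k$ lies in frame $I$, where $\gamma$ is the gate nearest to $s$. For each call and each choice of $\pm$, at most $N_k$ midpoints $\gamma$ have this property.

Hence $j$ has a gate at one of at most $(3+4q)N_k\le N_k^2$ midpoints. These midpoints are determined before the step and can be taken in the frames $J-2,\dots,J+2$. Having such a gate has probability at most $N_k^2/L_k=N_k^{-3}$, independently for different pairs. The third event is that at least 14 pairs of $P(a,J)$ have such a gate. Its probability is at most $(N_k^2N_k^{-3})^{14}=N_k^{-14}$, and its absence implies (G3).

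Let $E_y$ be the union of the three events, so that $\Pr(E_y)\le5N_k^{-14}$. It can occur only if $V(y)$ or $P(a,J)$ is nonempty, which holds for at most $2N_K^3+3nL_k$ cells. Regard $(\gamma_{jJ'},\xi_{jJ'})$ as one variable. The event $E_y$ involves only variables with $j\in V(y)\cup P(a,J)$ and $|J'-J|\le2$. There are at most $10N_k^2$ of these.

By Proposition 2, a pair has at most $6F\le6N_k^6$ calls starting in three consecutive frames. For a given $J$, it therefore belongs to $P(a,J)$ for at most $6N_k^6$ quays. It follows that a variable is involved in at most $5L_k(N_k+6N_k^6)\le35N_k^{11}$ events. We may take $D=350N_k^{13}$, and $5eN_k^{-14}D\le1$ by (H3). Variables that appear in no event are given fixed default values. ∎

**Proposition 6.** *If the state at level 0 is good, then (O1) and (O2) hold.*

**Proof.** Proposition 2 gives (O1). Fix a quay $a$ and an integer $I$. A call that covers $I$ starts in one of the 0-frames $I'=I-H+1,\dots,I$. Call a pair *exceptional* if, for one of these frames, it has a stray call of quay $a$ starting in $I'$, or it belongs to $V(a,I')$ and switches in $I'$. There are at most $28H$ exceptional pairs.

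Proposition 2 and (H3) give
$$s_{i+2}^j\ge s_i^j+(1-2/N)h_i+1/2\ge s_i^j+h_i.$$
Thus at most two calls of any pair cover $I$.

Now consider a call of quay $a$ that covers $I$ and belongs to a pair $j$ that is not exceptional. The call is regular. If it starts in frame $I_0$, then $j\in V(a,I')$ for all $I_0\le I'\le I$, so $j$ switches in none of these frames. The call is therefore an occurrence of $t^{j,\sigma}$ with $\sigma=\sigma_0^j(I)$. By (G1), there are at most $N/2+N^{2/3}$ such calls.

The load of the quay is at most $N/2+N^{2/3}+56H\le N/2+2N^{2/3}$. Summing over the quays of a port gives (O2). ∎

A leg is *disturbed* if one of its two calls is ever moved. The parent of an undisturbed leg is its version in the initial timetable. The parent of a disturbed leg is its version of smaller span. Then (O3) follows from Proposition 2.

**Proposition 7.** *With probability at least $1/3$, the trial is not abandoned and (O4) holds.*

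**Proof.** Initially there are no switches and no stray calls. By Proposition 3, the trial is abandoned with probability at most $2N_K^{3-1500}$.

Let $\eta_k$ be the supremum, over $j$ and $\tau$, of the probability that the trial is not abandoned and $\sigma_k^j(\tau)\ne\sigma_K^j$. Then $\eta_K=0$. Suppose that this event occurs, with $\tau$ in frame $J$. Then either $\sigma_{k+1}^j$ differs from $\sigma_K^j$ at an endpoint of frame $J$, or $j\in V(y)$ for some $y\in Y$ in the frames $J-1,J,J+1$. There are at most $3N_k^6$ possible cells $y$.

If such a cell, lying in frame $J'$, was added to $Y$, then one of two things happened. Either $\sigma_{k+1}^{j'}(J'F)\ne\sigma_K^{j'}$ for some $j'\in V(y)$, or the initial signs on $V(y)$ form a risky triple with some pattern. The initial signs are uniform, so the latter has probability at most $N_k^{700-1486}$. Consequently,
$$\eta_k\le2\eta_{k+1}+3N_k^6\big(N_k\eta_{k+1}+N_k^{-786}\big).$$
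This union bound is valid however the gates and the new signs are chosen. Since $N_{k+1}=N_k^{14}$, downward induction gives $\eta_k\le N_k^{-3}$.

A call is never moved if, at every level, the sign function agrees with $\sigma_K^j$ at both ends of its range. A leg is therefore disturbed with probability at most $4\sum_k\eta_k\le8N^{-3}$. By Markov's inequality, the two versions of the disturbed legs weigh more than $W/N$ in total with probability at most $8N^{-2}$. By symmetry, the initial timetables weigh at most $W/2$ with probability at least $1/2$. The result follows. ∎

**Proposition 8.** *Under (H1)–(H3), an output satisfying (O1)–(O4) can be found in expected time polynomial in $N$ and the input length.*

**Proof.** We have $N_K\le\max\{N,n^{14}\}$. The numbers of relevant cells, patterns and events are thus polynomial, as are the lengths of all numbers in (10). It remains to provide the estimates $\hat\rho$ and to test whether a vector is bad.

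We construct the estimates for $k=0,\dots,K-1$ in turn, before the trial starts. For every $k$-cell $y$ with $V(y)\neq\emptyset$ and every pattern $\pi$, draw and store $S_k=\lceil N_k^{29}\ln N_K\rceil$ independent copies of the gates and signs that enter the definition of $\rho$. Let $\hat\rho(y,\pi,\sigma)$ be the fraction of these copies that produce a bad vector. The same copies are used for every $\sigma$.

The set $B(y)$ is already fixed when the copies are drawn. By Hoeffding's inequality, (11) fails for a given triple with probability at most $2N_K^{-2N_k}$. There are at most $2N_K^3N_k^{700}2^{N_k}$ triples at level $k$. Hence (11) holds everywhere with probability at least $0.99$.

To test a vector of a $(k+1)$-cell, we evaluate $\hat\rho$ for at most $N_k^{713}$ triples and enumerate the sequences of 28 of them. This requires $N_k^{O(1)}\ln N_K$ tests at level $k$. A test at any level therefore takes at most $N_K^{O(1)}(\ln N_K)^K$ operations. This is polynomial, since $K=O(\log\log N_K)$.

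We also abandon a trial if it encounters an invalid pattern, or if it exceeds 100 times the bound on its expected duration that holds under (11). Conditions (O1)–(O4) can be checked directly. By Propositions 2–7, a trial succeeds with probability at least $1/4$, and we repeat until one does. ∎

## 4. ANALYSIS OF ALGORITHM 1

Let $n$ again denote the number of calls in (1)–(5). Put $\delta=\varepsilon/4$ and $m=\lceil8H/\delta\rceil$. Divide the time unit by $m$, and rescale speeds and cost functions accordingly. In the new unit, service times are at most $mH$, and every leg takes at least $m$ at full speed. The time grid of Algorithm 1 consists of the integers in this unit.

We define a set $\Theta$ of candidate start times. It contains all window endpoints. For consecutive endpoints $u<u'$, let
$$g=\left\lfloor\frac{u'-u}{(n+1)m}\right\rfloor.$$
If $g<mH$, include all integers in $[u,u']$. Otherwise call the interval *long*, and include its points $u,u+g,u+2g,\dots$. Then $|\Theta|=O(n^2m^2H)$.

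The network of ship $j$ has a node $(i,\tau)$ for every call $i$ and every $\tau\in\Theta$ in its window. There is an arc from $(i,\tau)$ to $(i+1,\tau')$ if the sailing time $x=\tau'-\tau-h_{ji}$ is at least $d_{ji}/((1+\delta)\bar v_j)$. The weight of this arc is
$$d_{ji}\,c_{ji}\!\left(\frac{d_{ji}}{(1+\delta)x}\right). \tag{12}$$
The relaxation sends one unit of flow from the first call to the last in every network, at minimum total weight. For every port $p$ and every $\tau\in\Theta$, the flow through the nodes at $p$ that cover $\tau$ must be at most $b_p$. As all services start in $\Theta$, loads at other times need not be checked.

**Proposition 9.** *If (1)–(5) is feasible, then the relaxation is feasible and has value at most $z^*$.*

**Proof.** Take a feasible schedule and round every start time up to an integer. Each call covers the same integers as before, so (3) and (5) remain valid. Every span decreases by less than 1, and hence by at most a fraction $1/m$.

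The distinct start times in a long interval $[u,u']$ divide it into at most $n+1$ gaps. Multiply each gap by $1-1/m$ and round it up to a multiple of $g$. The total length is at most $(1-1/m)(u'-u)+(n+1)g\le u'-u$. Add the remainder to the last gap. After this has been done for all long intervals, every start time lies in $\Theta$ and in its window.

Every modified gap has length at least $mH$. Two services that now overlap therefore have no modified gap between their starts, so they overlapped before. Pairwise overlapping intervals have a common point, so (5) still holds.

Altogether, a span has decreased by at most a fraction $2/m$. It was at most $H+1$ times the sailing time. Each sailing time is thus multiplied by at least $1-2(H+1)/m\ge1/(1+\delta)$. The schedule gives a path in each network, and by monotonicity no weight (12) exceeds the original cost of its leg. ∎

For a sufficiently large absolute constant $C_1$, put
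$$\beta=\lceil C_1(q+H^3/\varepsilon^3)\rceil,\qquad D_p=\lceil b_p/\beta\rceil.$$
Let $r$ be the least integer with $2^r\ge n|\Theta|/\delta^3$, and define
$$M_r=\lceil(1+\delta)\beta2^r\rceil,\qquad M_{\ell-1}=\lceil M_\ell/2+2M_\ell^{2/3}\rceil.$$

In line 2 of Algorithm 1, we decompose each flow into paths and draw $2^r$ paths independently for each ship. We repeat the draw until the load at every port $p$ is at most $D_pM_r$ and the total weight is at most $(1+\delta)2^r$ times the value of the relaxation. In line 3, every leg inherits the weight of its parent.

**Theorem 1.** *For a feasible instance satisfying (A1) and (A2), and $0<\varepsilon\le1$, Algorithm 1 returns a schedule satisfying (2), (3) and (6)–(8). Its expected running time is polynomial in the input length, $H$ and $1/\varepsilon$.*

**Proof.** We have $M_\ell\ge\beta2^\ell$ for all $\ell$. Following parents traces every leg back to an arc of the network. The sailing time $x$ of this arc is at least $m/2$, so its span is at most $3Hx$. By (O3), the halving steps together reduce this span by at most a fraction $\sum_{\ell\ge1}2/M_\ell\le2/\beta$. The final rounding reduces it by less than $1\le2x/m$. At every stage, the sailing time of the leg is therefore at least
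$$(1-6H/\beta-2/m)\,x\ge x/(1+\delta). \tag{13}$$

In particular, all intermediate vectors are timetables. They respect the windows by (O1), so (H2) follows from (A2). Condition (H1), with $mH$ in place of $H$, is maintained by (O2). Condition (H3) holds because $(mH)^{3/2}=O(H^3/\varepsilon^{3/2})$. Thus Proposition 8 applies in every iteration.

The final rounding preserves the windows and the covered integers. Once all start times are integers, the load bounds the number of occupied berths at every real time. We define the speeds by (2). By (13) and $(1+\delta)^2\le1+\varepsilon$,
$$\frac{v_{ji}}{1+\varepsilon}\le\frac{d_{ji}}{(1+\delta)x}\le\bar v_j.$$
This proves (6). It also shows that the left side of (7) is at most the final weight. By (O4) and Proposition 9, this weight is at most
$$(1+\delta)2^rz^*\prod_{\ell=1}^r\left(\frac12+\frac1{M_\ell}\right)\le(1+\delta)e^{2/\beta}z^*\le(1+\varepsilon)z^*.$$

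Next, $M_{\ell-1}\le\frac12M_\ell(1+6M_\ell^{-1/3})$, and hence
$$M_0\le(1+2\delta)\,\beta\exp(24\beta^{-1/3})\le(1+\varepsilon)\beta.$$
Port $p$ uses at most $D_pM_0\le(1+\varepsilon)b_p+2\beta$ berths, which proves (8).

Finally, consider one draw in line 2. The number of calls at $p$ that cover a given $\tau\in\Theta$ is a sum of independent binary variables with mean at most $D_p\beta2^r$. By the Chernoff bound, some load is too large with probability at most $n|\Theta|\exp(-\delta^2\beta2^r/3)\le\delta/4$. By Markov's inequality, the weight condition holds with probability at least $\delta/2$. The expected number of draws is therefore at most $4/\delta$. We may assume $q\le n$, so the size of the relaxation, $2^r$ and every $M_\ell$ are polynomially bounded. The running time follows from Proposition 8. ∎

## 5. NECESSITY OF THE MARGINS

Extra berths cannot be avoided, however large the speed margin. With one berth and one call per ship there are no legs, and (3) and (5) describe single-machine scheduling with release times and deadlines. This problem is NP-complete even when all service times are 2 or 3 [3].

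To show that the speed margin is needed, we use a consequence of a theorem of Guruswami and Lee [6]. For all fixed integers $Q,k\ge2$, it is NP-hard to distinguish between two cases for a $Qk$-uniform hypergraph:

- some $k$-coloring of the vertices uses every color at least $Q-1$ times in every edge;
- every $k$-coloring has a monochromatic edge.

**Proposition 10.** *For every constant $\lambda\ge1$ there is an integer $b$ with the following property. Among instances with $H=q=1$ and $b$ berths at every port, it is NP-hard to distinguish those for which (2)–(5) is feasible from those that remain infeasible with $\lambda b$ berths at every port.*

**Proof.** Take $Q=k\ge2\lambda$ and $b=2k-1$. Given a hypergraph with $\nu$ vertices, form a sequence of $\nu(k-1)+1$ copies of the list of its edges. The $i$th entry of this sequence has its own port.

Each vertex is a ship with maximum speed 1. Its $i$th call has the window $[2i,2i+k-1]$. The call is at the port of the $i$th entry if that edge contains the vertex, and otherwise at a port used by no other call. All service times and distances equal 1. By (2)–(4), the delay $t_{ji}-2i$ of a ship lies in $[0,k-1]$ and never decreases.

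In the first case, number the colors $0,\dots,k-1$ and give each ship its color as a constant delay. A color appears at most $k^2-(k-1)^2=b$ times in an edge, so this schedule is feasible.

In the second case, consider any schedule satisfying (2)–(4). The rounded delay $\lceil t_{ji}-2i\rceil$ of a ship changes at most $k-1$ times. There is therefore a copy of the list within which no ship changes its rounded delay. These values form a $k$-coloring, so some entry $i$ of this copy is monochromatic, say with color $u$. All $k^2$ ships of that edge are in service at the same port at time $2i+u$, and $k^2>\lambda b$. ∎

For the instances of Proposition 10, no constant multiple of the berths makes scheduling tractable at the original speed limit, unless P = NP. With any fixed speed margin $\varepsilon>0$, Theorem 1 schedules every feasible one with $(1+\varepsilon)b+O(\varepsilon^{-3})$ berths. We do not know whether the factor $1+\varepsilon$ in (8), or the dependence on $q$, can be removed.
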